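# Inexact Implicitly Restarted Arnoldi Can Require Exponentially Accurate Inner Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the linear systems in the inexact implicitly restarted Arnoldi (IRA) method must be solved if the method is to find the same eigenvalues as exact IRA. For two retained vectors and any fixed number of exact shifts, we construct well-conditioned real normal matrices whose dominant conjugate pair is separated from the other eigenvalues by a small gap of order $\gamma$. For every outer tolerance $\tau\le\gamma^4$ there is an open set of starting vectors from which exact IRA finds this pair, also for every real matrix within distance $\gamma^4$. From the same vectors, IRA with a specified preconditioned GMRES solver and inner tolerance $\tau^{1/(125\gamma)}$ converges to a different pair. For these matrices and starting vectors the order $1/\gamma$ of the exponent is sharp. With one shift per cycle, an inner tolerance $e^{-c/\gamma}$ causes the same failure for a random starting vector, with any prescribed probability less than one.

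**Key words.** inexact implicitly restarted Arnoldi method, exact shifts, inner tolerance, relaxation, lower bound

**AMS subject classifications.** 65F15, 65F18, 65F10

## 1. Introduction.

A few eigenvalues of a large pencil $Av=\lambda Bv$ are commonly computed by applying the implicitly restarted Arnoldi (IRA) method [13] to a spectrally transformed operator. Each application of this operator requires a linear solve. When the solves are iterative, their tolerance largely determines the cost of the computation. This paper concerns how small that tolerance has to be.

For the Arnoldi method without restarts, Bouras and Frayssé [3] observed that the tolerance may be relaxed as the iteration converges, and Simoncini [12] explained the observation. Freitag and Spence [8] extended the analysis to IRA. Xue and Elman [14] added a necessary condition on the error and a refined estimate of the allowable tolerance. In these rules the first solves are about as accurate as the desired eigenvalue residual, and later solves are less accurate. The analysis behind them controls the difference between the true and the estimated residual. It does not establish that the restarted iteration still finds the wanted eigenvalues, although it does so in the experiments of [8, 14].

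IRA can fail even with exact solves. Embree [6] constructed nonnormal matrices for which an exact shift removes the wanted eigenvector, and Duintjer Tebbens and Meurant [5] showed that Ritz values can be prescribed arbitrarily. To isolate the effect of the inner solves, we need problems on which exact IRA succeeds, and continues to succeed when the matrix and the starting vector are perturbed by much more than the inner tolerance.

In this paper we construct such problems, for two retained vectors and any fixed number of shifts. The matrices are real and normal, and the gap below the dominant pair is of order $\gamma$, where $\gamma$ is small. For an outer tolerance $\tau\le\gamma^4$, and from a ball of starting vectors of radius $\tau^{3/4}$, a particular GMRES solver with tolerance $\tau^{1/(125\gamma)}$ leads IRA to the wrong pair. The wanted and unwanted Ritz values stay well separated, the true and estimated residuals agree to the order of the inner tolerance, and the rules of [8, 14] are obeyed. Thus the number of digits needed in the inner solves can exceed the number requested by a factor proportional to the reciprocal gap. We also prove that a factor of this order suffices for these problems. To our knowledge, no earlier lower bound of this kind is available.

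Our second result concerns random starting vectors. For one shift per cycle and a matrix of order seven, an inner tolerance $e^{-c/\gamma}$ changes the limit with probability as close to one as we wish.

We describe restarts through the weights of a spectral measure, following Akaike [1] and Forsythe [7]. Colbrook, Stepaniants, and Townsend [4] use this description, together with linear combinations of logarithms of the weights, in their resolution of Forsythe's conjecture. In our example one component becomes exponentially small and later has to return. A similar sensitivity is known in slow passage through a bifurcation [2].

Section 2 recalls the algorithm and the tolerance rules. Section 3 defines the problems and analyzes one cycle. The bounds on the tolerance are proved in section 4, and random starting vectors are treated in section 5. Section 6 gives conclusions.

## 2. Review: The inexact IRA method and its tolerances.

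Let $\mathcal A=A^{-1}B$ be real. We seek its $k$ eigenvalues of largest modulus, using bases of dimension $m=k+d$. In Arnoldi step $j$, an inner solver returns $y=\mathcal Au_j+f_j$ with $\|Bu_j-Ay\|\le\delta\|Bu_j\|$, and $y$ is orthogonalized against $u_1,\dots,u_j$. All other operations are exact. Cycle $t=0$ performs steps $1,\dots,m$, and later cycles perform steps $k+1,\dots,m$. Each cycle ends with

$$\mathcal AU_m+F_m=U_{m+1}\underline H_m,\tag{2.1}$$

where $U_{m+1}$ has orthonormal columns and $\underline H_m$ is upper Hessenberg, with leading square part $H_m$.

The exact shifts are the $d$ eigenvalues of $H_m$ of smallest modulus. Let $q$ be the monic polynomial with these zeros. The restart [13; 14, section 2] produces an $m\times k$ matrix $Q$ whose orthonormal columns span the invariant subspace for the other $k$ eigenvalues, with $Qe_1$ parallel to $q(H_m)e_1$. Then

$$U_k^+=U_mQ,\qquad H_k^+=Q^TH_mQ,\qquad F_k^+=F_mQ,\qquad u_{k+1}^+=\pm u_{m+1}\tag{2.2}$$

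form a decomposition (2.1) of length $k$. We choose signs so that subdiagonal entries are nonnegative. The method stops when the estimated residual $h_{k+1,k}^+$ is at most $\tau$. It then returns the eigenvalues of $H_k^+$.

Given a target $\epsilon$, the rules in [8] and [14, (4.16)] use the fixed tolerance $\epsilon/(2k)$ or, after the first cycle, the relaxed tolerance

$$\frac{\epsilon}{2d}\,\frac{\sigma_{\rm est}}{h_{k+1,k}}.\tag{2.3}$$

The proposed values of $\sigma_{\rm est}$ are all at least $1/\|\mathcal S^{-1}\|$. Here $\mathcal S(G)=T^{22}G-GH_k$, and $T^{22}$ is the unwanted block of a Schur form of $H_m$ from the current or the preceding cycle.

By (2.1), each cycle is an exact cycle for $\mathcal A+F_mU_m^T$. This perturbation may change from one cycle to the next.

## 3. A family of normal problems.

From now on $k=2$. We fix $d\ge1$ and a real number $K\ge3$, and assume that $\gamma>0$ is sufficiently small. Constants in $O(\cdot)$, $\gtrsim$, and $\asymp$ may depend on $d$ and $K$, but not on $\gamma$, $\tau$, $\delta$, or the cycle. For polynomials, $O(\cdot)$ refers to the coefficients.

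### 3.1. The matrices and the inner solver.

Let $\omega=e^{\mathrm i\pi/(2d)}$ and

$$(a_1,a_2,a_3)=(1,0,-K),\qquad(b_1,b_2,b_3)=(-2,0,-2K-6).$$

Define $z_j$ near $\omega$ by

$$\operatorname{Re}z_j^d=a_j\gamma,\qquad|z_j|^{2d}=1+b_j\gamma^2/d.\tag{3.1}$$

Then $z_j=\omega(1-\mathrm ia_j\gamma/d)+O(\gamma^2)$. We use the following *nodes*:

- the cluster $\mathcal C=\{z_j,\bar z_j:j=1,2,3\}$;
- the $2d-2$ roots of $z^{2d}=-1$ other than $\omega$ and $\bar\omega$;
- the number $\zeta=(1+2\gamma/d)^{1/d}e^{\mathrm i\pi/d}$ and its conjugate, which coincide if $d=1$.

Let $\mathcal M=\operatorname{diag}(\mathcal M_0,J)$ be the real block diagonal normal matrix with these eigenvalues, where the block $J$ belongs to $\zeta,\bar\zeta$. Its order is $2d+6$, or $7$ if $d=1$. We partition vectors accordingly as $u=(u',u'')$. Set

$$\mathcal A=2I+\mathcal M,\qquad A=\mathcal A^{-1},\qquad B=I,\qquad\lambda_j=2+z_j.$$

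The condition number of $A$ is at most $4$. On the unit circle $|2+z|^2=5+4\operatorname{Re}z$. It follows that $\lambda_1,\bar\lambda_1$ are the dominant eigenvalues, that $\lambda_2,\bar\lambda_2$ come next, and that $|\lambda_1|-|\lambda_2|\asymp\gamma$. Below, $H_m$ and the shifts refer to $\mathcal M$, so Ritz values $z$ are ranked by $|2+z|$.

Let $\xi=5/4$ if $d=1$, and $\xi=3/4$ otherwise. Define a preconditioner by

$$P^{-1}=2I+\operatorname{diag}(\mathcal M_0,\tilde J),\qquad\tilde J=\xi(2I+J)-2I.$$

Then $AP^{-1}=\operatorname{diag}(I,\xi I)$. Also $\|\tilde J\|\le0.91$, because $\|\tilde J\|^2$ equals $9/16+O(\gamma)$ for $d=1$ and $13/16-\frac34\cos(\pi/d)+O(\gamma)$ for $d\ge2$.

Our *inner solver* for $Ay=u$, $\|u\|=1$, is right-preconditioned GMRES with initial guess $P^{-1}u$ and tolerance $\delta$. The initial residual is $(0,(1-\xi)u'')$, so there are two cases.

- If $\|u''\|>4\delta$, one GMRES step gives the exact solution.
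- If $\|u''\|\le4\delta$, the solver returns $P^{-1}u$, with an error of norm at most $3\delta$. We call this solve *truncated*.

### 3.2. Spectral measures.

The spectral measure $\nu$ of a real vector $x\ne0$ gives each conjugate pair of nodes the squared norm of the corresponding block of $x/\|x\|$, divided equally between the two nodes. Write $\langle f,g\rangle=\int f\bar g\,d\nu$ and $\|f\|^2=\langle f,f\rangle$. For unit $x$ and real polynomials, $\langle f,g\rangle$ is the inner product of $f(\mathcal M)x$ and $g(\mathcal M)x$.

Put $w_j=\nu(\{z_j,\bar z_j\})$ and assume $w_1w_3>0$. Let $\psi$ be the monic orthogonal polynomial of degree two, and define

$$\rho=\|\psi\|,\qquad d\sigma=\rho^{-2}|\psi|^2d\nu,\qquad\mu_l=\int z^l\,d\sigma,\qquad p=\sigma(\{\zeta,\bar\zeta\}).$$

Thus $\sigma$ is the spectral measure of the third Arnoldi vector, and the $\mu_l$ are real. We call $\nu$ *admissible* if

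$$\nu(\mathcal C^c)\le\gamma,\qquad p\le C_0\gamma,\qquad|\mu_l|\le C_0\gamma\quad(1\le l<d).$$

The constant $C_0\ge4$, which depends only on $d$, is fixed in section 4.3.

Let $\hat w_j=w_j/(w_1+w_2+w_3)$, $\hat z=\sum\hat w_jz_j$, $\hat a=\sum\hat w_ja_j$, and

$$\alpha=\frac{\sum\hat w_j(a_j-\hat a)^2a_j}{\sum\hat w_j(a_j-\hat a)^2}\in[-K,1].$$

This is an average of $1,0,-K$. If $S$ is the weight of $-K$ in it, then

$$S=\frac{\hat w_3((K+1)\hat w_1+K\hat w_2)^2}{\hat w_1\hat w_2+(K+1)^2\hat w_1\hat w_3+K^2\hat w_2\hat w_3},\qquad-KS\le\alpha\le1-(K+1)S.\tag{3.2}$$

Lemmas 3.1–3.3 and 4.1 hold, with the same proofs, if the nodes are moved by $O(\gamma^3)$ and conjugate symmetry is preserved.

**Lemma 3.1.** (i) *If $\nu(\mathcal C^c)\le\gamma$, then $\psi=(z-\theta)(z-\bar\theta)$, where*

$$\theta=\hat z+O(\rho^2),\qquad\nu(\mathcal C^c)=O(\rho^2),\qquad\sum w_j|z_j-\theta|^2=O(\rho^2).$$

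*Every function $h$ on the nodes with Lipschitz constant $L$ satisfies*

$$\int\psi h\,d\nu=O(L\rho^2).\tag{3.3}$$

*These constants do not depend on $C_0$.*

(ii) *If $\nu$ is admissible, then*

$$\int z^j\bar z^l\,d\sigma=\mu_{|j-l|}+O(\gamma^2)\quad(0\le j,l\le2d),\qquad\mu_l=O(\gamma)\quad(1\le l<2d),\tag{3.4}$$

$$\rho^2\asymp\gamma^2\sum_{j<l}w_jw_l,\qquad s:=\frac{d\,\mu_d}{\gamma}=\alpha-\frac{d\,p}{\gamma}+O(\gamma).\tag{3.5}$$

*Proof.* (i) On linear polynomials, $\|\cdot\|$ is uniformly equivalent to the coefficient norm. By minimality, $\rho\le\|(z-\omega)(z-\bar\omega)\|=O(\sqrt\gamma)$. Hence $\psi$ has zeros $\theta,\bar\theta$ with $\theta=\omega+O(\sqrt\gamma)$. On the nodes we therefore have $|\psi(z)|\asymp\operatorname{dist}(z,\{\theta,\bar\theta\})$, which gives

$$\nu(\mathcal C^c)\asymp\rho^2\sigma(\mathcal C^c),\qquad\sum w_j|z_j-\theta|^2\asymp\rho^2\sigma(\mathcal C).$$

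Let $z_*$ be a node nearest to $\theta$. Choose a complex linear polynomial $\ell$ such that $\bar\ell=h$ at $z_*$ and $\bar z_*$. Its Lipschitz constant is $O(L)$, and $|z-z_*|\le2|z-\theta|$ at every node. Thus $|h-\bar\ell|=O(L|\psi|)$. Since $\int\psi\bar\ell\,d\nu=0$, (3.3) follows. Taking $h=1/(z-\bar\theta)$ at $z_1,z_2,z_3$ and $h=0$ elsewhere gives $\sum w_j(z_j-\theta)=O(\rho^2)$.

(ii) At nodes other than $\zeta,\bar\zeta$,

$$|z|^2=1+O(\gamma^2),\qquad\operatorname{Re}z^d=O(\gamma),\qquad z^{2d}=-1+O(\gamma).$$

Together with $|\zeta|=1+O(\gamma)$ and $p=O(\gamma)$, these give the first part of (3.4). They also give $\mu_d=O(\gamma)$ and $\mu_{2d-l}=-\mu_l+O(\gamma)$ for $1\le l<d$, which proves the second part.

Integrating $\frac1{2d}\sum_{l=0}^{2d-1}(z/\omega)^l$ against $\sigma$ now yields $\sigma(\mathcal C)=1/d+O(\gamma)$. Consequently

$$\rho^2\asymp\sum w_j|z_j-\theta|^2=\sum w_j|z_j-\hat z|^2+O(\rho^4).$$

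The last sum is of order $\gamma^2\sum_{j<l}w_jw_l$, and the first part of (3.5) follows. In particular $\rho=O(\gamma)$.

The expansion of $z_j$ after (3.1) gives

$$\sqrt{w_j}\,(z_j-\theta)=-\mathrm i\omega(\gamma/d)\sqrt{w_j}\,(a_j-\hat a)+O(\gamma\rho).$$

Also $|z_j-\bar\theta|=|\omega-\bar\omega|+O(\gamma)$. Therefore $\sum a_j\sigma(\{z_j,\bar z_j\})=\alpha/d+O(\gamma)$. Substituting in $\mu_d=\int\operatorname{Re}z^d\,d\sigma$ completes the proof. ∎

### 3.3. One restart cycle.

The matrix $H_m$ has as its characteristic polynomial the monic orthogonal polynomial of degree $m$ for the inner product of the Arnoldi process. We allow that inner product to be perturbed.

**Lemma 3.2.** *Let $\nu$ be admissible. Let $[\cdot,\cdot]$ be a symmetric bilinear form on real polynomials of degree at most $m$ such that*

$$[f,g]=\langle f,g\rangle+O(\gamma^2)\|f\|\|g\|.\tag{3.6}$$

*Then the form is positive definite, and its Arnoldi matrix has the following properties. The wanted eigenvalues of $H_m$ are $\omega+O(\gamma)$ and its conjugate, and the shift polynomial is*

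$$q(z)=z^d-\sum_{l=0}^{d-1}\mu_{d-l}z^l+O(\gamma^2).\tag{3.7}$$

*Moreover, $h_{3,2}\asymp\rho$, and $H_2$ has eigenvalues $\theta+O(\gamma^2\rho)$ and its conjugate.*

*Proof.* Let $\varphi_1,\varphi_2$ be the orthonormal polynomials of degrees zero and one for $\nu$. Put $g_l=z^l\psi/\rho$ for $0\le l\le d$. By (3.3) and (3.4),

$$\langle g_l,\varphi_j\rangle=O(\gamma),\qquad\langle g_j,g_l\rangle=\mu_{|j-l|}+O(\gamma^2).$$

The same estimates hold for $[\cdot,\cdot]$. Both Gram matrices of the basis $\varphi_1,\varphi_2,g_0,\dots,g_d$ are thus $I+O(\gamma)$.

Let $\chi$ be the monic orthogonal polynomial of degree $m$ for $[\cdot,\cdot]$. Its normal equations have matrix $I+O(\gamma)$ and right-hand side $O(\gamma)$, so

$$\chi/\rho=g_d-\sum_{l<d}(\mu_{d-l}+O(\gamma^2))g_l+O(\gamma)\varphi_1+O(\gamma)\varphi_2.$$

Since $\rho=O(\gamma)$, we obtain $\chi=\psi\cdot(z^d-\sum_{l<d}\mu_{d-l}z^l)+O(\gamma^2)$.

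The two factors are close to the coprime polynomials $(z-\omega)(z-\bar\omega)$ and $z^d$. By the inverse function theorem, $\chi$ has real monic factors within $O(\gamma^2)$ of them. The zeros of the second factor are $O(\gamma^{1/d})$. They are the unwanted ones because $|2+\omega|\ge\sqrt5>2$.

Finally, $[g_0,\varphi_j]=O(\gamma^2)$. The monic orthogonal polynomial of degree two is therefore $\psi+O(\gamma^2\rho)$, with norm of order $\rho$. The entry $h_{3,2}$ is the ratio of the norms of the monic orthogonal polynomials of degrees two and one. ∎

In the next lemma, a superscript $+$ refers to $\nu^+$ and $\Delta$ denotes the change from $\nu$ to $\nu^+$. A zero weight remains zero, and statements about its logarithm are omitted.

**Lemma 3.3.** *Let $\nu$ be admissible, let the real monic polynomial $q$ satisfy (3.7), and let $\nu^+$ be a spectral measure with*

$$d\nu^+\propto(1+O(\gamma^3))\,|q|^2d\nu.\tag{3.8}$$

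*Every node mass changes by a factor $1+O(\gamma)$, and*

$$\nu^+(\mathcal C^c)=O(\gamma^2),\qquad\mu_l^+=O(\gamma^2)\quad(1\le l<d),$$

$$p^+=p(1+O(\gamma)),\qquad w_j^+=w_j(1+O(\gamma^2)).$$

*If in addition $\mu_l=O(\gamma^2)$ for $1\le l<d$, then*

$$\Delta\log p=\frac{2\gamma}d\,(2+s+O(\gamma)),\qquad\Delta\log\frac{w_j}{w_2}=\frac{\gamma^2}d\,(b_j-2a_js+O(\gamma)),\tag{3.9}$$

*and the corresponding difference formula holds for $w_3/w_1$.*

*Proof.* We have $q=z^d+O(\gamma)$. On the nodes, the multiplier in (3.8) is therefore $1+O(\gamma)$. Its values at $z_1,z_2,z_3$ differ by $O(\gamma^2)$, so its Lipschitz constant on the nodes is $O(\gamma)$. This proves the assertions about the masses of $\nu^+$.

Apply (3.3) to $\bar\varphi_j$ times the multiplier minus one. We get $\int\psi\bar\varphi_j\,d\nu^+=O(\gamma\rho^2)$, and hence $\psi^+=\psi+O(\gamma\rho^2)$. In particular $\|\psi^+-\psi\|=O(\gamma^2\rho)$. By (3.4), $\int|q|^2d\sigma=1+O(\gamma^2)$. It follows that $\sigma^+=|q|^2\sigma+O(\gamma^2)$ in total variation, and that

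$$p^+=p\,|q(\zeta)|^2(1+O(\gamma^2)).$$

For $1\le l<d$, expansion of $|q|^2$ gives

$$\mu_l^+=\mu_l-\sum_{j=0}^{d-1}\mu_{d-j}\bigl(\mu_{|l+j-d|}+\mu_{l+d-j}\bigr)+O(\gamma^2).$$

The term with $j=d-l$ contains $\mu_l\mu_0=\mu_l$. Every other product is $O(\gamma^2)$ by (3.4). Hence $\mu_l^+=O(\gamma^2)$.

Under the additional hypothesis, $q=z^d-\gamma s/d+O(\gamma^2)$. Then $|q(\zeta)|=1+(2+s)\gamma/d+O(\gamma^2)$, which gives the first formula in (3.9). By (3.1),

$$|z_j^d-\gamma s/d|^2=1+\frac{\gamma^2}d(b_j-2a_js)+\frac{\gamma^2s^2}{d^2}+O(\gamma^3).$$

The $O(\gamma^2)$ remainder in $q$ changes these three numbers by a common amount $O(\gamma^2)$, up to $O(\gamma^3)$. The other formulas follow. ∎

Since $s\le1+O(\gamma)$, the formulas (3.9) imply

$$\Delta\log\frac{w_3}{w_1}\le-\frac{\gamma^2}d,\qquad\Delta\log\frac{w_3}{w_2}\le-\frac{5\gamma^2}d,\qquad\Delta\log\frac{w_2}{w_1}=\frac{2\gamma^2}d(1+s+O(\gamma)).\tag{3.10}$$

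*Remark 3.1.* These relations explain the construction. To leading order, the shifts favor $\lambda_1$ over $\lambda_2$ when $s<-1$. The mass $p$ grows when $s>-2$, and by (3.5) its growth lowers $s$. The component at $\zeta$ thus steers the iteration toward $\lambda_1$.

The pair $z_3,\bar z_3$ always decays, but it can hold $s$ below $-2$ for order $\gamma^{-2}$ cycles. During that time $p$ decreases by a factor $1-c\gamma$ per cycle. It becomes exponentially small before it is needed.

## 4. Bounds on the allowable tolerance.

### 4.1. Convergence with exact solves.

**Lemma 4.1.** *Let $\nu_0$ be admissible, with $p\asymp\gamma^2$ and $w_1\asymp1$. Let $\nu_1,\nu_2,\dots$ be generated by (3.7) and (3.8). Then every $\nu_t$ is admissible, (3.9) and (3.10) hold for $t\ge1$, and*

$$\rho_t=O\bigl(\gamma e^{-t\gamma^2/(2d)}\bigr),\qquad\theta_t=z_1+O(\rho_t).$$

*Proof.* By Lemma 3.3, admissibility follows if we show that $p\le4\gamma/d$ throughout. If $p\le3.5\gamma/d$, the next value satisfies the bound. If $p>3.5\gamma/d$, then $t\ge1$, and (3.5) gives $s\le-2.5+O(\gamma)$. By (3.9), $p$ then decreases.

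For $t\ge1$, the parameter $s$ cancels in the combination

$$\Delta\log\Bigl(p^{-\gamma}\frac{w_2}{w_1}\Bigr)=\frac{\gamma^2}d(-2+O(\gamma))\le-\frac{\gamma^2}d.$$

Here $p_t^\gamma\le1$ and $p_1^{-\gamma}=O(1)$. Using also (3.10), we find $(w_2+w_3)/w_1=O(e^{-t\gamma^2/d})$. Thus $w_1\asymp1$ throughout, and Lemma 3.1 gives both estimates. ∎

### 4.2. The effect of a truncated solve.

We first record the sizes of the lower blocks in an exact cycle with admissible $\nu$. There $u_j=\varphi_j(\mathcal M)u_1$, where the $\varphi_j$ are the orthonormal polynomials. By the Gram estimate in Lemma 3.2, for $j\ge3$ the polynomial $\varphi_j$ is $g_{j-3}$ plus a combination of $\varphi_1,\varphi_2,g_0,\dots,g_{j-3}$ with coefficients $O(\gamma)$. Since $\|u_1''\|=\rho\sqrt p/|\psi(\zeta)|$, we obtain

$$\|u_1''\|+\|u_2''\|=O(\gamma\sqrt p),\qquad\|u_j''\|=(1+O(\gamma))\sqrt p\quad(3\le j\le m+1).\tag{4.1}$$

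**Lemma 4.2.** *Run IRA with the solver of section 3.1 and $\delta\le\gamma^3$, from a vector whose measure satisfies the hypotheses of Lemma 4.1. Suppose the first truncated solve occurs in cycle $t_0\ge1$. Then all later solves are truncated, and $\|F_m\|=O(\delta)$ and $\|H_m\|=O(1)$ in all cycles.*

*For $t\ge t_0$, the spectral measure of $(u_1',0)$ is admissible with $p=0$. The conclusions of Lemma 3.2, and the formulas for the $w_j$ in (3.9) and (3.10), hold for these measures. If the stopping test is omitted, $\rho_t\to0$ geometrically and the retained Ritz values converge to $z_2,\bar z_2$.*

*Proof.* Put $\varepsilon=4\delta$, and let $j_0\ge3$ be the first truncated step. By (4.1), in cycle $t_0$ we have $\sqrt p\le2\varepsilon$ and $\|u_j''\|\le2\varepsilon$ for $j\le j_0$. Removing the mass at $\zeta,\bar\zeta$ changes $\psi$ by $O(\rho^2p)$ and $\sigma$ by $O(p)=O(\gamma^6)$. The measure of $(u_1',0)$ is therefore admissible, with $\mu_l=O(\gamma^2)$ for $1\le l<d$. From now on, $\nu$ denotes this measure.

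We prove the following by induction, for a constant $C_1\ge2$ to be chosen. At every solve from the first truncated one onward, $\nu$ is admissible, the current vector satisfies $\|u_j''\|\le\varepsilon$, and the earlier vectors of the cycle satisfy $\|u_i''\|\le C_1\varepsilon$. We may assume $C_1\varepsilon\le\gamma^2$.

*Arnoldi steps.* The errors vanish in the upper block, so

$$\mathcal M_0U_j'=U_{j+1}'\underline H_j\tag{4.2}$$

holds exactly, also after restarts. The entries $h_{2,1}$ and $h_{3,2}$ are nonzero, since $w_1w_3>0$ excludes an invariant subspace of dimension at most two containing $u_1'$.

Let $v_1,\dots,v_{m+1}$ be obtained by applying $\varphi_1,\varphi_2,g_0,\dots,g_d$, evaluated at $\mathcal M$, to $(u_1',0)/\|u_1'\|$. These vectors are orthonormal up to $O(\gamma)$ and have zero lower block. They satisfy $\mathcal Mv_j=v_{j+1}$ for $3\le j\le m$.

By (4.2), $[u_1',u_2',u_3']=[v_1',v_2',v_3']R$, with $R$ upper triangular and positive on the diagonal. The bounds on the lower blocks give $R^TR=I+O(\gamma^4)$. Hence $u_i=v_i+O(\gamma)$ for $i\le3$.

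Suppose $u_i=v_i+O(\gamma)$ for $i\le j$, where $j\ge3$. For either kind of solve, $y-2u_j=v_{j+1}+O(\gamma)$. Consequently

$$h_{ij}=O(\gamma)\quad(i\le j),\qquad h_{j+1,j}=1+O(\gamma),\qquad u_{j+1}=v_{j+1}+O(\gamma),$$

with constants independent of $C_1$. A truncated step gives

$$\|u_{j+1}''\|=\frac{\|\tilde Ju_j''-\sum_{i\le j}h_{ij}u_i''\|}{h_{j+1,j}}\le(0.91+O(C_1\gamma))\varepsilon\le\varepsilon.$$

The next solve is thus truncated. This includes the first solve of the next cycle, because $u_3^+=\pm u_{m+1}$.

*The shifts.* By (4.2), $u_j'=r_j(\mathcal M_0)u_1'/\|u_1'\|$, where $r_j$ has degree $j-1$ and the $r_j$ obey the recurrence defined by $\underline H_m$. Moreover,

$$\langle r_i,r_j\rangle=\delta_{ij}-(u_i'')^Tu_j''=\delta_{ij}+O(\gamma^4).$$

The form for which the $r_j$ are orthonormal therefore satisfies (3.6), and Lemma 3.2 applies. By (2.2) and (4.2), the new vector $u_1'$ is parallel to $q(\mathcal M_0)$ times the old one. Lemma 3.3 shows that the new measure is admissible. Equation (4.2) also gives $\|\underline H_m\|\le2$.

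*The retained vectors.* It remains to bound $X=[u_1'',u_2'']$ after the restart. Consider the defect

$$G_j=\tilde JU_j''-U_{j+1}''\underline H_j.$$

Just before the first truncated step it equals $(\tilde J-J)U_{j_0-1}''=O(\varepsilon)$. A truncated step appends a zero column, and a restart multiplies the defect by $Q$. Its norm thus never increases.

After a restart,

$$\tilde JX-XH_2=G_2+h_{3,2}u_3''e_2^T=O(\varepsilon).$$

The operator $X\mapsto\tilde JX-XH_2$ is bounded and acts on a space of dimension at most four. Its eigenvalues have modulus at least $0.05$, because those of $H_2$ are near $\omega,\bar\omega$. Its inverse is therefore bounded, and $\|X\|=O(\varepsilon)$ with a constant independent of $C_1$. Choosing $C_1$ larger than that constant closes the induction. Also $F_m'=0$ and $F_m''=(\tilde J-J)U_m''-G_m=O(\delta)$.

*The limit.* Put $\kappa=1/(9K(K+1)^2)$. By (3.10), the inequality

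$$w_3\le\kappa\min(w_1,w_2)\tag{4.3}$$

eventually holds and then persists. It implies $S\le3(K+1)^2\kappa$, so $\alpha\ge-1/3$ by (3.2). As $p=0$, (3.5) and (3.10) give

$$\Delta\log(w_2/w_1)\ge\gamma^2/d\qquad\text{when }t\ge t_0\text{ and (4.3) holds}.\tag{4.4}$$

Thus $w_1$ and $w_3$ tend to zero geometrically. Lemmas 3.1 and 3.2 finish the proof. ∎

### 4.3. The main theorem.

**Theorem 4.3.** *Let $k=2$, $d\ge1$, and $K=3$. There are constants $\gamma_0,C>0$, depending only on $d$, with the following property. For $0<\gamma\le\gamma_0$ and $0<\tau\le\gamma^4$, there is a unit vector $x_*$ such that these statements hold for every real unit starting vector within distance $\tau^{3/4}$ of $x_*$.*

(a) *For every real $E$ with $\|E\|\le\gamma^4$, exact IRA applied to $\mathcal A+E$ stops after at most $N=\lceil2d\gamma^{-2}\log(1/\tau)\rceil$ restarts. It returns the dominant pair of $\mathcal A+E$ with error $O(\tau)$. Without the stopping test, it converges to that pair.*

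(b) *If $\tau^{1/(125\gamma)}\le\delta\le\gamma^3$, IRA applied to $\mathcal A$ with the solver of section 3.1 stops and returns $\lambda_2,\bar\lambda_2$ with error $O(\tau)$. Without the stopping test, it converges to $\lambda_2,\bar\lambda_2$. In every cycle, $\|F_m\|=O(\delta)$.*

(c) *With arbitrary real errors satisfying $\|f_j\|\le\tau^{C/\gamma}$, IRA applied to $\mathcal A$ stops after at most $N$ restarts. It returns $\lambda_1,\bar\lambda_1$ with error $O(\tau)$.*

*Proof.* Take $(\hat w_1,\hat w_2,\hat w_3)$ proportional to $(400,\sqrt\tau,20)$. Put

$$\hat\psi=(z-\hat z)(z-\bar{\hat z}),\qquad r^2=\sum\hat w_j|\hat\psi(z_j)|^2\asymp\gamma^2.$$

Give the cluster pairs the masses $\hat w_j$. Give each of the other $d-1$ pairs of roots of $z^{2d}=-1$ the mass $r^2/|\hat\psi(z)|^2$, and give $\{\zeta,\bar\zeta\}$ the mass $\gamma^4$. Normalize, and let $x_*$ have this spectral measure.

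Consider any vector within $O(\gamma^3)$ of $x_*$, and allow the nodes to move by $O(\gamma^3)$. Then $\nu(\mathcal C^c)=O(\gamma^2)$ and, by minimality, $\rho=O(\gamma)$. Lemma 3.1(i) gives $\psi=\hat\psi+O(\gamma^2)$. The cluster and each of the other $d-1$ pairs thus contribute $r^2(1+O(\gamma))$ to $\rho^2$. It follows that $p\asymp\gamma^2$ and $\mu_l=O(\gamma)$ for $1\le l<d$.

These estimates do not involve $C_0$. We fix $C_0$ so that all the measures just described are admissible. Since $\tau^{3/4}\le\gamma^3$, Lemma 4.1 applies to our starting vectors.

(a) The eigenvalues of the normal matrix $\mathcal M$ are at mutual distance $\gtrsim\gamma$. Standard perturbation theory for simple eigenvalues [9] gives $\mathcal M+E=V\mathcal M_EV^{-1}$. Here $V=I+O(\gamma^3)$ is real, and $\mathcal M_E$ has the same block form as $\mathcal M$, with nodes moved by $O(\gamma^4)$.

Let $\nu_t$ be the spectral measure of $V^{-1}u_1$ for $\mathcal M_E$. The Arnoldi inner product satisfies (3.6), and exact restarts satisfy (3.8). Lemmas 3.2 and 4.1 give $h_{3,2}\asymp\rho_t$ and $h_{3,2}\le e^{-t\gamma^2/(2d)}$. They also show that the retained Ritz values are within $O(\rho_t)$ of the dominant pair. This proves (a).

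(b) In cycle $0$ we have $\|u_1''\|\asymp\gamma^2$. The same holds for $u_2''$, because $\varphi_2$ is a multiple of $z-\operatorname{Re}\omega+O(\gamma)$ and so $|\varphi_2(\zeta)|\asymp1$. By (4.1), $\|u_j''\|\asymp\gamma$ for $j\ge3$. No solve in this cycle is truncated.

We follow the exact run to locate the first truncation. At $t=1$,

$$w_3/w_1\le1/10,\qquad w_2/w_3\asymp\sqrt\tau,\qquad w_2/w_3\le\sqrt\tau/10.$$

The first inequality persists by (3.10). As long as $w_2\le w_3/10$, we have $\hat w_1\ge1/1.11$, and (3.2) gives

$$S\ge16\hat w_1/16.19\ge0.89,\qquad\alpha\le-2.56.$$

Induction using (3.5) and (3.9) now shows that, during this period,

$$p=O(\gamma^2),\qquad s\ge-3-O(\gamma),\qquad\Delta\log p\le-\frac\gamma d,\qquad\Delta\log\frac{w_2}{w_3}\le\frac{31\gamma^2}d.$$

The period therefore lasts at least until $t_1=\lfloor d\log(1/\tau)/(62\gamma^2)\rfloor$. At that cycle,

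$$\sqrt p=O(\gamma)\,\tau^{1/(124\gamma)}\le\delta.$$

By (4.1), a first truncation occurs in some cycle $t_0\le t_1$. Lemma 4.2 gives the bound on $F_m$ and convergence to $\lambda_2,\bar\lambda_2$.

We must still exclude an early stop near $\lambda_1$. Let $T$ be the first cycle in which (4.3) holds. Since $w_3\ge10w_2$ up to $t_0$, we have $T>t_0$. By (3.10),

$$T\le\frac d{10\gamma^2}\log(1/\tau)+O(\gamma^{-2}).$$

For $1\le t<T$, we have $s\ge-3-O(\gamma)$, and hence $\Delta\log(w_2/w_1)\ge-5\gamma^2/d$. From cycle $T$ on, the ratio increases by (4.4). It starts at order $\sqrt\tau$, so $w_2/w_1\gtrsim\tau$ at all times.

While $w_1\ge w_2$, (3.5) therefore gives $h_{3,2}\gtrsim\gamma\sqrt\tau$. This exceeds $\tau$ because $\sqrt\tau\le\gamma^2$. At termination we thus have $w_2>w_1$, so $w_2\asymp1$. Lemmas 3.1 and 3.2 then show that the Ritz values are $z_2+O(\tau)$ and its conjugate.

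(c) Cycle $t$ is an exact cycle for $\mathcal M+E_t$, where $E_t=F_mU_m^T$. By (2.2),

$$\|E_t\|\le m(t+1)\tau^{C/\gamma}.$$

Let $\nu_t$ be the spectral measure of $u_1$ for $\mathcal M$, and let $\beta_t^2$ be its smallest node mass. Suppose that $\nu_t$ is admissible and $\|E_t\|\le\gamma^3\beta_t$.

The basis in Lemma 3.2 shows that a polynomial $f$ of degree at most $m$ has coefficients $O(\|f\|/\rho)$. The mass at $\zeta$ gives $\rho\gtrsim\beta_t$. Hence

$$f(\mathcal M+E_t)u_1=f(\mathcal M)u_1+O(\gamma^3\|f\|).$$

The same estimate, applied to a partial cycle, excludes breakdown. It also proves (3.6), so the shifts satisfy (3.7). The restarted vector is parallel to $q(\mathcal M)u_1+O(\gamma^3\beta_t)$, which proves (3.8).

Initially $\beta_0^2\gtrsim\tau$, and each mass changes by a factor $1+O(\gamma)$ per cycle. For $t\le N$ this gives

$$\beta_t\gtrsim\sqrt\tau\,e^{-O(\gamma N)}\ge\tau^{O(1/\gamma)}.$$

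Also $\gamma^3/(m(N+1))\ge\tau^{O(1)}$. For large enough $C$, the assumption $\|E_t\|\le\gamma^3\beta_t$ therefore holds inductively through cycle $N$. Lemmas 3.2 and 4.1 give the conclusion as in (a). ∎

**Corollary 4.4.** *The run in Theorem 4.3(b) meets the fixed tolerance $\epsilon/4$ and the relaxed tolerance (2.3) for every $\epsilon\ge12\delta$. This holds whether the tolerance is imposed on the error or on the relative residual.*

*Moreover, for $k=2$, every $d\ge1$, and every $R\ge1$, there is a single real normal matrix with the following property. For all sufficiently small $\tau$, there is an open set of starting vectors on which exact IRA returns the dominant pair, while inner solves meeting the tolerance $\tau^R$ make IRA return another pair.*

*Proof.* The matrices $H_m$ are bounded, with wanted eigenvalues near $\omega,\bar\omega$ and unwanted eigenvalues near zero. The operator $\mathcal S$ is thus bounded and has eigenvalues bounded away from zero, so $\sigma_{\rm est}\gtrsim1$. Since $h_{3,2}=O(\gamma)$, the tolerance (2.3) exceeds $\epsilon/4$. The errors are at most $3\delta$, and the relative residuals are at most $\delta$.

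For the second assertion, fix $\gamma\le\min(\gamma_0,1/(125R))$ and take $\delta=\tau^R$. ∎

*Remark 4.1.* There is no conflict with the residual estimates in [8, 12, 14]. The true residual of the returned subspace is at most $\tau+O(\delta)$, so for $\delta\le\tau$ a final residual check does not reveal the failure. Part (a) shows that the outcome cannot be explained by one small perturbation of the matrix or of the starting vector.

## 5. Random starting vectors.

For $d=1$, the first cycle takes a typical vector to one with an admissible measure.

**Theorem 5.1.** *Let $k=2$, $m=3$, and $0<\eta<1$. There are constants $K\ge3$, $c>0$, and $\gamma_0>0$, and a subset of the unit sphere in $\mathbb R^7$ of uniform probability at least $1-\eta$, with the following property. For every starting vector in this set and*

$$0<\gamma\le\gamma_0,\qquad0<\tau\le\gamma^2,\qquad e^{-c/\gamma}\le\delta\le\gamma^3,$$

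*exact IRA returns $\lambda_1,\bar\lambda_1$, whereas IRA with the solver of section 3.1 returns $\lambda_2,\bar\lambda_2$. Both errors are $O(\tau)$, with constants depending on $\eta$.*

*Proof.* Choose $\beta>0$ so that $w_1,w_2,w_3$, and $\nu(\{\zeta\})$ are all at least $\beta$ with probability at least $1-\eta$. This event does not depend on $\gamma$ or $K$.

If all $\hat w_j\ge\beta/4$, then (3.2) gives $S\ge\frac9{16}(\beta/4)^3$ for every $K\ge3$. We choose $K$ so large that $\alpha\le-3$ for all such weights.

*The first cycle.* The nodes are within $O(\gamma)$ of $\mathrm i,-\mathrm i,-1$, and each of these three groups has mass bounded below. The Gram matrix on polynomials of degree at most two is therefore uniformly well conditioned. Since $\|(z^2+1)(z+1)\|=O(\gamma)$, the characteristic polynomial of $H_3$ is

$$\tilde\psi(z)(z-z_0),\qquad\tilde\psi=z^2+1+O(\gamma),\qquad z_0=-1+O(\gamma).$$

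The shift is $z_0$. Orthogonality to $\tilde\psi$ gives

$$(z_0-\zeta)\,\nu(\{\zeta\})\,|\tilde\psi(\zeta)|^2=\int_{\mathcal C}(\operatorname{Re}z-z_0)\,|\tilde\psi|^2\,d\nu.$$

The right-hand side is of order $\gamma^2$, because the $z_j$ are at mutual distance of order $\gamma$ and have masses bounded below. Thus $z_0-\zeta\asymp\gamma^2$.

After the restart, $\nu(\{\zeta\})\asymp\gamma^4$ and all $\hat w_j\ge\beta/2$. Hence $\rho\asymp\gamma$ and $p\asymp\gamma^2$. The new measure satisfies the hypotheses of Lemma 4.1, and the assertion about exact IRA follows.

No solve in the first cycle is truncated. To see this, consider the limiting measure on $\{\mathrm i,-\mathrm i,-1\}$. Its orthonormal polynomials of degrees zero and one do not vanish at $-1$. If the polynomial of degree two vanished there, orthogonality to its linear interpolant at $\pm\mathrm i$ would force it to vanish at all three points, which is impossible. By compactness, $\|u_j''\|\asymp1$ for $j=1,2,3$. By (4.1), the solve in the second cycle is not truncated either.

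*Later cycles.* Number the cycles from the first restart. In the exact run, each $\hat w_j$ changes by a factor $1+O(\gamma^2)$ per cycle. All three therefore stay above $\beta/4$ for $c_1\gamma^{-2}$ cycles, for some $c_1>0$. During this time $s\le-3+O(\gamma)$, so $\Delta\log p\le-\gamma$. With $c=c_1/3$, (4.1) shows that a truncation occurs at some $t_0=O(\gamma^{-2})$ whenever $\delta\ge e^{-c/\gamma}$. Lemma 4.2 applies.

By (3.10), inequality (4.3) also holds after $O(\gamma^{-2})$ cycles. Up to the later of these two times, $w_2/w_1$ changes by a bounded factor. Afterward it increases by (4.4). While $w_1\ge w_2$, we thus have $h_{3,2}\gtrsim\gamma$, which exceeds $\tau$. The method stops with $w_2\asymp1$ and returns $\lambda_2,\bar\lambda_2$ with error $O(\tau)$. ∎

## 6. Conclusions.

Controlling the difference between true and estimated residuals does not ensure that inexact IRA finds the eigenvalues found by exact IRA. For the normal matrices and starting vectors of Theorem 4.3, a guarantee based on the size of the errors requires order $\gamma^{-1}\log(1/\tau)$ digits in the inner solves, and this order suffices. In particular, the tolerance rules of [8, 14] cannot be shown to preserve convergence in general, even if their target is replaced by a fixed power of the outer tolerance.

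The results have several restrictions. They concern two retained vectors and sufficiently small gaps, and we have not computed $\gamma_0$. The probability statement is proved only for one shift per cycle. The failure is caused by a specified solver that stops resolving a small component. We make no claim about random errors, Hermitian matrices, or methods such as residual Arnoldi [10, 11] that recompute the residual. The worst-case tolerance over all matrices remains undetermined.
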